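\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{An explicit aperiodic sampling sequence for modelling linear plants of every order, and the memory it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An aperiodically sampled linear plant of order $n$ is known to have an input-output model with $n$ past outputs when the sampling periods avoid a set that depends on its poles. Here this dependence is removed. An explicit sampling sequence is given on which every real, strictly proper, single-input/single-output plant of every order $n\ge2$ has an exact model with $2n-1$ past outputs, with coefficients analytic in the plant parameters. This number cannot be lowered for that sequence, or for any other in which every three consecutive periods are rationally independent. For almost every sequence, and poles in a fixed vertical strip, the coefficients grow at most polynomially with the size of the poles. For $n\ge3$, it is also shown that $n$ past outputs serve all plants at all steps only when the sampling period is constant.
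\end{abstract}

\section{Introduction}

Under periodic sampling, the output of a linear plant of order $n$ obeys a difference equation of order $n$, whatever its poles may be. F\'uster-Sabater and Guill\'en \cite{FG} extended this description to aperiodic sampling. Their equation has smooth coefficients and is valid where a determinant, formed from the poles and the sampling periods, does not vanish. The sampling sequence must therefore be matched to the plant.

Related work has mostly been stated in terms of observability. The sufficient conditions in \cite{Troch,Wang} depend on the eigenfrequencies, and arbitrary sets of $n$ instants work precisely when all poles are real \cite{Absil}. Kreisselmeier \cite{Kreis} designed a nonequidistant pattern that preserves observability and controllability without knowledge of the poles. Hamido\u{g}lu and Mahmudov \cite{HM} used Kronecker's theorem to reduce the number of samples in dimension two. Explicit two-dimensional grids have been used for the related identification problem \cite{KS,Oussa}. Sontag \cite{Sontag} showed that $2r+1$ generic experiments suffice for an analytic family with $r$ parameters. His dimension count, recalled in Lemma~\ref{null}, readily shows that almost every set of $2n-1$ instants observes all plants of order $n$, and we claim no novelty for this. It does not exhibit such a set, give a lower bound for linear plants, or control the size of the coefficients.

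Call the number of past outputs in the model its \emph{memory}. We obtain
\begin{description}
\item (\textit{a}) a sampling sequence, in closed form, for which memory $2n-1$ suffices for all plants of all orders $n\geq2$;
\item (\textit{b}) a matching lower bound, which needs only rational independence of every three consecutive periods, however large $n$ is;
\item (\textit{c}) polynomial bounds on the coefficients, for almost every sequence and poles in a vertical strip;
\item (\textit{d}) the exact condition on the periods under which memory $n$, as in \cite{FG}, suffices for every plant of order $n$.
\end{description}

Section 2 fixes the assumptions and lists the quoted results. The model and the theorems are presented in \S3. Parts (\textit{a}) and (\textit{c}) are proved in \S4, part (\textit{b}) in \S5 and part (\textit{d}) in \S6. Conclusions follow in \S7.

\section{Basic assumptions}

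We work with
\begin{description}
\item (i) real time-invariant single-input/single-output plants with a strictly proper transfer function, whose reduced denominator is
\[
P(\lambda)=\lambda^n+a_1\lambda^{n-1}+\dots+a_n,\qquad n\ge2;
\]
\item (ii) exactly known instants $t_0<t_1<\cdots$, with periods $T_k=t_k-t_{k-1}$.
\end{description}
Poles may be multiple or unstable, and no bound on them is assumed unless stated.

Let $A$ be the bottom-companion matrix of $P$ and let $c=[1,0,\dots,0]$. The impulse response is $h(t)=ce^{At}X_0$ for $t\ge0$, and zero for $t<0$. The free responses $ce^{At}x$, $x\in\R^n$, form the space $E_P$ of real solutions of $P(d/dt)\varphi=0$.

Write $\E_p$ for the union of the $E_P$ over all real monic $P$ of degree $p$. Then $\E_p+\E_{p'}\subset\E_{p+p'}$. Each $\E_p$ is invariant under affine changes of time and under multiplication by $e^{\mu t}$, $\mu\in\R$. After such a multiplication, any element of $\E_n$ becomes a free response of a stable plant $1/P$ of order $n$. Throughout,
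\[
N=2n-1,\qquad d=2n-2,\qquad r=\lfloor n/2\rfloor .
\]

A zero of a smooth map is \emph{regular} if the differential there is onto. Regular zeros persist under $C^1$-small perturbations. We shall also use three published results, in the following forms.

\begin{description}
\item (F1) \cite[Theorem 1]{JPT} Let $K\subset\R^p$, $p\ge2$, be a compact box with rational vertices. There is $C=C(K)$ with this property. If an integer polynomial has degree at most $D$ and coefficients of modulus at most $e^D$, where $D\ge2$, then its minimum on $K$ is zero or has modulus at least $\exp(-D^C)$.

\item (F2) \cite[Theorem 0.1 and Corollary 4.9]{BM} A compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension. An analytic function on such a manifold, not identically zero on any component, becomes locally a monomial times a nowhere vanishing analytic function after composition with a suitable analytic surjection from another compact manifold of the same dimension. These results are due to Hironaka.

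\item (F3) \cite{DM}, \cite[Chapter 5]{YC} Consider a globally subanalytic family of subsets of $[0,1]^N$, that is, a family defined by one first-order formula with real parameters, using polynomials and analytic functions restricted to compact boxes. There is $C$ such that each member of measure zero can be covered by $C\eta^{1-N}$ balls of radius $\eta$, for every $0<\eta\le1$.
\end{description}

\section{Modelling technique}

\subsection{Models of arbitrary memory}

For impulse inputs $u_j$ and an arbitrary initial state, the sampled output is
\begin{equation}\label{out}
y_k=\varphi(t_k)+\sum_{j=0}^k h(t_k-t_j)u_j,\qquad \varphi\in E_P .
\end{equation}
A \emph{model of memory $m$ at step $k\ge m$} is an identity
\begin{equation}\label{model}
y_k=\sum_{i=1}^m f_i\,y_{k-i}+\sum_{j=0}^{m-1}g_j\,u_{k-j}
\end{equation}
valid for all inputs and initial states. Its coefficients may depend on the plant and on $k$.

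\begin{lemma}\label{crit}
A model of memory $m$ exists at step $k$ if and only if every $\varphi\in E_P$ that vanishes at $t_{k-m},\dots,t_{k-1}$ also vanishes at $t_k$.
\end{lemma}

\begin{proof}
By linear algebra, the condition is equivalent to the existence of $f_i$ with
\begin{equation}\label{free}
\varphi(t_k)=\sum_{i=1}^m f_i\,\varphi(t_{k-i})\qquad(\varphi\in E_P).
\end{equation}
This is (\ref{model}) for zero input, so it is necessary. Conversely, assume (\ref{free}). As in \cite{FG}, substitution of (\ref{out}) gives $y_k-\sum f_iy_{k-i}=\sum_{j=0}^k g_ju_{k-j}$, where
\begin{equation}\label{g}
g_j=h(t_k-t_{k-j})-\sum_{i=1}^m f_i\,h(t_{k-i}-t_{k-j}).
\end{equation}
For $j\ge m$, the function $h(t-t_{k-j})$ agrees on $[t_{k-m},\infty)$ with an element of $E_P$, and so $g_j=0$.
\end{proof}

\subsection{Form of the coefficients}

Let $\mathcal O$ be the $m\times n$ matrix with rows $ce^{A(t_{k-i}-t_k)}$. Equation (\ref{free}) reads $f\mathcal O=c$. If no nonzero element of $E_P$ vanishes at all $m$ past instants, then $\mathcal O$ has rank $n$, and the solution of least Euclidean norm is
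\begin{equation}\label{f}
f=c\,(\mathcal O^{\top}\mathcal O)^{-1}\mathcal O^{\top}.
\end{equation}
Formulas (\ref{g}) and (\ref{f}) are analytic in $(a_1,\dots,a_n,X_0)$ wherever the rank is $n$. Alternatively, one can select $n$ independent rows and obtain a model in which at most $n$ of the $f_i$ are nonzero.

\subsection{Systems with zeroth-order hold}

Suppose that $u_j$ is held on $[t_j,t_{j+1})$. Its contribution to the output is $u_jh_j(t)$, where $h_j(t)=\int_{t_j}^{t_{j+1}}h(t-\tau)\,d\tau$. This function is zero for $t\le t_j$ and agrees with an element of $E_P$ for $t\ge t_{j+1}$. The proof of Lemma~\ref{crit} gives the same criterion and the same $f_i$. The input terms now run over $1\le j\le m$, with
\[
g_j=h_{k-j}(t_k)-\sum_{i=1}^m f_i\,h_{k-j}(t_{k-i}).
\]
All four theorems below therefore apply to this case as well.

\subsection{Main results}

Put $q_0=1$ and $q_{l+1}=2^{q_l}$. Given positive rational numbers $\varepsilon,\bar T_1,\bar T_2,\dots$, define
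\begin{equation}\label{seq}
T_j=\bar T_j+\varepsilon\sum_{l\ge j}\frac1{q_{l^2+j}}\qquad(j\ge1).
\end{equation}
The indices $l^2+j$ with $1\le j\le l$ are all different. Hence the corrections to the nominal periods $\bar T_j$ add up to less than $\varepsilon$.

\begin{theorem}\label{explicit}
For the sequence (\ref{seq}) and every $n\ge2$, no nonzero element of $\E_n$ vanishes at $2n-1$ of the sampling instants, consecutive or not. Every plant of order $n$ has a model of memory $2n-1$ at every step $k\ge2n-1$. Its coefficients (\ref{g}), (\ref{f}) are analytic in $(a_1,\dots,a_n,X_0)$ on the whole of $\R^{2n}$.

For a fixed $n$, the assertions about the model also hold when $T_1,\dots,T_{2n-2}$ are repeated cyclically.
\end{theorem}

\begin{theorem}\label{lower}
For every $n\ge2$ and $\rho\ge1$ there is an integer $H$ with the following property. Suppose that the ratios of the periods $T_{k-2n+3},\dots,T_k$ are at most $\rho$. Suppose also that no three consecutive ones (two, if $n=2$) satisfy a nontrivial homogeneous linear relation with integer coefficients of modulus at most $H$. Then some stable plant of order $n$ has no model of memory $2n-2$ at step $k$.

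In particular, this conclusion holds for all $n\geq2$ and $k\ge2n-2$ if every three consecutive periods are rationally independent, as they are in (\ref{seq}).
\end{theorem}

\begin{theorem}\label{size}
Fix $n\ge2$, $\sigma\ge0$ and $k\ge2n-1$. For each plant of order $n$, take the least value of $\sum|f_i|$ in a model of memory $2n-1$ at step $k$ (infinity if there is none). Let $\Gamma(R)$ be the supremum of these values over the plants whose poles satisfy $|\operatorname{Re}\lambda|\le\sigma$ and $|\lambda|\le R$. For almost every $(T_{k-2n+2},\dots,T_k)$, as $R\to\infty$,
\[
\Gamma(R)=O(R^{n^2}),\qquad \limsup R^{-1/2}\,\Gamma(R)>0 .
\]
\end{theorem}

\begin{theorem}\label{rigid}
All plants of order $n\geq2$ have a model of memory $n$ at step $k\geq n$ if and only if $T_{k-n+1}=\dots=T_{k-1}$ and $T_k$ is an integer multiple of $T_{k-1}$. For $n\ge3$, this holds at every step if and only if the sampling period is constant.
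\end{theorem}

\section{Choice of the sampling-period sequence}

In \cite{FG,Troch} the forbidden sequences are those of one given plant. Here the forbidden sequences of all plants must be avoided at once.

\subsection{The forbidden set}

For $z\in\R^d$, put $\alpha_0(z)=0$ and $\alpha_i(z)=z_1+\dots+z_i$. Let $\mathcal B$ be the set of $z$ for which a nonzero element of $\E_n$ vanishes at $\alpha_0(z),\dots,\alpha_d(z)$.

We also need a set that involves derivatives. Let $W$ consist of the $s\in\R^N$ for which there are $P$ with $a_1=0$ and $\varphi\in E_P$ such that each $s_i$ is an isolated zero of some $\varphi^{(j_i)}$, $j_i\ge0$. The next argument is the usual dimension count \cite{Sontag}.

\begin{lemma}\label{null}
The sets $W$ and $\mathcal B$ have measure zero.
\end{lemma}

\begin{proof}
Normalize $\varphi=ce^{At}x$ by $|x|=1$. The parameters $(a_2,\dots,a_n,x)$ range over a manifold of dimension $N-1$. After increasing $j_i$ if necessary,
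\[
\varphi^{(j_i)}(s_i)=0\ne\varphi^{(j_i+1)}(s_i)\qquad(i=1,\dots,N).
\]
For fixed $(j_i)$, these conditions determine $s$ locally as a smooth function of the parameters. Thus $W$ is covered by countably many smooth images of $(N-1)$-dimensional manifolds, and is null.

Multiplication by $e^{a_1t/n}$ reduces any element of $\E_n$ to the case $a_1=0$. Hence $z\in\mathcal B$ implies $(t+\alpha_i(z))_i\in W$ for every $t$. Fubini's theorem shows that $\mathcal B$ is null.
\end{proof}

\subsection{The explicit sequence}

Lacunary series were used by Liouville to construct transcendental numbers, and by von Neumann \cite{vN} to construct algebraically independent ones. The equations defining $\mathcal B$ are not algebraic, but they become algebraic at rational instants. We use this to show that, if (\ref{seq}) were forbidden, its rational truncations would be forbidden too, by plants in one compact set.

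\begin{proof}[Proof of Theorem~\ref{explicit}]
Let $J_1,\dots,J_d$ be disjoint nonempty finite sets of indices, and put $z_i=\sum_{j\in J_i}T_j$. The gaps between any $N$ instants of (\ref{seq}) have this form. So do the gaps between $N$ consecutive instants of the cyclic sequence. By \S3.2, it suffices to prove that $z\notin\mathcal B$.

\emph{Step 1: truncation.} Let $L$ exceed every index in the $J_i$. Form $z^L$ by deleting the terms with $l\ge L$ in (\ref{seq}), and put $\delta^L=z-z^L$. The coordinates of $z^L$ have the common denominator $Q=Q_0\,q_{L^2-L}$, where the integer $Q_0$ does not depend on $L$. With $j_i=\min J_i$,
\begin{equation}\label{tail}
\varepsilon/q_{L^2+j_i}\le\delta_i^L\le2\varepsilon/q_{L^2+j_i}.
\end{equation}
Since $q_{L^2+1}\ge2^{2^{Q/Q_0}}$, we have, for every fixed $C$ and all large $L$,
\begin{equation}\label{small}
|\delta^L|\le\exp(-Q^C).
\end{equation}
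The $j_i$ are distinct and $\log q_{l+1}/\log q_l\to\infty$. Therefore
\begin{equation}\label{scales}
\Bigl|\sum_{i=1}^d\kappa_i\log\delta_i^L\Bigr|\longrightarrow\infty
\qquad\text{for every }\kappa\in\R^d\setminus\{0\}.
\end{equation}

\emph{Step 2: a compact forbidden set.} Suppose that a nonzero $\varphi=ce^{At}x$ vanishes at all the $\alpha_i(z)$. Choose $t^*$ with $\varphi(t^*)\ne0$. In the space of pairs $(M,\xi)\in\R^{n\times n}\times\R^n$, choose compact boxes $K,K_1$ with rational vertices such that
\[
(A,x)\in\operatorname{int}K,\qquad K\subset\operatorname{int}K_1,\qquad ce^{Mt^*}\xi\ne0\ \text{ on }K_1 .
\]
Let $Y$ be the set of $\delta\in[0,1]^d$ for which some $(M,\xi)\in K_1$ satisfies
\[
ce^{M\alpha_i(z-\delta)}\xi=0\qquad(i=0,\dots,d).
\]
As a projection of a compact semianalytic set, $Y$ is compact and subanalytic. By the Cayley--Hamilton theorem, each $ce^{Mt}\xi$ belongs to $\E_n$, so $z-Y\subset\mathcal B$. Lemma~\ref{null} gives $\dim Y<d$.

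\emph{Step 3: $\delta^L\in Y$ for large $L$.} The numbers $m_i=Q\alpha_i(z^L)$ are nonnegative integers of size $O(Q)$. Consider the polynomial
\[
\Psi(M,\xi)=\sum_{i=0}^d\bigl(c\,(I+M/Q)^{m_i}\xi\bigr)^2 .
\]
The polynomial $Q^{2m_d}\Psi$ has degree $O(Q)$ and integer coefficients of modulus at most $\exp(O(Q\log Q))$. Apply (F1) with $D=Q^2$. For large $L$, the minimum of $\Psi$ on $K$ is either zero or at least $\exp(-Q^{C_1})$, where $C_1$ does not depend on $L$.

The matrices $M_Q=Q(e^{A/Q}-I)$ tend to $A$. Hence $(M_Q,x)\in K$ for large $L$, and
\[
\Psi(M_Q,x)=\sum_i\varphi(\alpha_i(z^L))^2=O(|\delta^L|^2).
\]
By (\ref{small}), the minimum must be zero. Let it be attained at $(M,\xi)\in K$. The logarithmic series defines a real matrix
\[
M^*=Q\log(I+M/Q)=M+O(1/Q).
\]
For large $L$ we have $(M^*,\xi)\in K_1$, and $e^{M^*\alpha_i(z^L)}=(I+M/Q)^{m_i}$. Thus $\delta^L\in Y$.

\emph{Step 4: contradiction.} By (F2), $Y$ is the image of a compact manifold of dimension less than $d$ under an analytic map $(\pi_1,\dots,\pi_d)$. Discard the components on which $\pi_1\cdots\pi_d$ vanishes identically. The remaining ones still cover every $\delta^L\in Y$, since its coordinates are positive. By the second part of (F2), we may assume that the product, and hence each $\pi_i$, is locally a monomial times a nowhere vanishing function.

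Choose preimages $w^L$ of $\delta^L$ and pass to a convergent subsequence. In suitable coordinates near the limit,
\[
\log\delta_i^L=\sum_p\gamma_{ip}\log|w_p^L|+O(1)\qquad(i=1,\dots,d).
\]
Here the $\gamma_{ip}$ are fixed, and $p$ runs over the coordinates that occur in the monomials. There are fewer than $d$ of these. Some $\kappa\ne0$ therefore satisfies $\sum_i\kappa_i\gamma_{ip}=0$ for all $p$, contrary to (\ref{scales}).
\end{proof}

The periods (\ref{seq}) are rationally independent. Indeed, suppose that a finite sum $\sum\kappa_jT_j$ with integer coefficients vanishes, and truncate as in Step 1 with $J_j=\{j\}$. Then $\sum\kappa_j\delta_j^L$ belongs to $Q^{-1}\Z$, so it is zero for large $L$ by (\ref{small}). By (\ref{tail}), its first nonzero term would dominate the others. Hence all $\kappa_j$ are zero.

For comparison with \cite{Kreis,HM}, consider a system $\dot x=Ax+Bu$, $y=Cx$ of any order $n\ge2$, with any number of inputs and outputs. If it is observable, it is observable from any $2n-1$ instants of (\ref{seq}): apply Theorem~\ref{explicit} to the components of $Ce^{At}x$. If it is controllable, any $2n$ consecutive held inputs reach every state. For if $w$ annihilates the states reached at $t_k$, the components of $w^\top\!\int_t^{t_k}e^{A(t_k-\tau)}B\,d\tau$ belong to $\E_{n+1}$ and vanish at $2n+1$ instants. They vanish identically, and so $w=0$. No bound on the order is needed to design the sequence.

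\subsection{Size of the coefficients}

\begin{proof}[Proof of Theorem~\ref{size}]
Write $s=(s_1,\dots,s_N)$ for the past instants, and fix $\ell>0$. For the upper bound we prove that, for almost every $s\in[-\ell,\ell]^N$ and every fixed $t_k$,
\begin{equation}\label{bound}
|\varphi(t_k)|\le CR^{n^2}\max_i|\varphi(s_i)|
\end{equation}
for all large $R$ and all free responses of the plants concerned. The Hahn--Banach theorem then gives (\ref{free}) with $\sum|f_i|\le CR^{n^2}$. Translation invariance turns this into the assertion about periods.

We may assume $a_1=0$. Multiplication by $e^{a_1t/n}$ at most doubles $\sigma$ and $R$, and changes the values in (\ref{bound}) by bounded factors. We may also let $R$ run through powers of two. Let $W_R\subset W\cap[-\ell-1,\ell+1]^N$ be defined like $W$, using only these plants and derivatives of order at most $n-2$.

Fix the numbers of real poles and of complex pairs, and their multiplicities; there are finitely many choices. Confine each of the at most $r$ positive imaginary parts $b_j$ to a unit interval, and confine $s$ to a cube of side $1/R$. This covers $W_R$ by $O(R^{r+N})$ pieces. On each piece, $b_js_i$ stays within a bounded distance of a fixed multiple of $2\pi$, and $(\operatorname{Re}\lambda_j)s_i$ is bounded.

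Regard these multiples, $R$, and the positions of the intervals and of the cube as parameters. The condition that a derivative of $\varphi$ is not identically zero is semialgebraic in the poles and the coefficients of $\varphi$. Thus the pieces, rescaled to the unit cube, belong to one globally subanalytic family. They are null by Lemma~\ref{null}.

Put $\delta=R^{-r-2}$. By (F3), the $\delta$-neighbourhood of $W_R$ in the maximum norm has measure
\[
O\bigl(R^{r+N}(R\delta)^{1-N}\delta^N\bigr)=O(1/R).
\]
By the Borel--Cantelli lemma, almost every $s$ is at distance greater than $\delta$ from $W_R$ for all large $R$. For each nonzero $\varphi$ there is then an $i$ such that none of $\varphi,\dots,\varphi^{(n-2)}$ has an isolated zero in $J=[s_i-\delta,s_i+\delta]$.

The vector $X=(R^{-j}\varphi^{(j)})_{0\le j<n}$ satisfies $\dot X=A_RX$, where $A_R$ is similar to $A$ and $\|A_R\|=O(R)$. Let $j$ index a component of $X(s_i)$ of largest modulus. Since $R\delta\to0$, we have $|\varphi^{(j)}|\ge\frac12R^j\|X(s_i)\|_\infty$ on $J$. The lower derivatives are not identically zero, so they have no zeros in $J$.

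If $\psi$ has no zero on an interval and $|\dot\psi|\ge\mu$ there, then $|\psi|\ge\mu\delta/n$ at distance at least $\delta/n$ from both ends. Applying this $j$ times gives
\[
|\varphi(s_i)|\ge\tfrac12(R\delta/n)^{n-1}\|X(s_i)\|_\infty .
\]
The Schur form of $A_R$ has a diagonal with bounded real parts and a strictly triangular part of norm $O(R)$. Hence $\|e^{A_R\tau}\|=O(R^{n-1})$ for bounded $\tau$. It follows that $|\varphi(t_k)|\le C\delta^{1-n}|\varphi(s_i)|$. As $(r+2)(n-1)\le n^2$, this proves (\ref{bound}).

For the lower bound, take $s_1=0$. By Dirichlet's theorem there are infinitely many positive integers $\nu$ such that each $\nu s_i/s_2$, $3\le i\le N$, is within $\nu^{-1/(2n-3)}$ of an integer. The function $\sin^{n-1}(\pi\nu t/s_2)$ is a free response of a plant of order $n$ with poles on the imaginary axis of size $O(\nu)$. Its values at the $s_i$ are $O(\nu^{-1/2})$. By Weyl's theorem on sequences of distinct integers, $\nu t_k/s_2$ is equidistributed modulo one for almost every $t_k$. The value at $t_k$ then has modulus at least $1/2$ infinitely often, and (\ref{free}) forces $\sum|f_i|\ge C^{-1}\nu^{1/2}$.
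\end{proof}

\section{Necessity of memory $2n-1$}

Write $s_1<\dots<s_N$ for $t_{k-2n+2},\dots,t_k$. By Lemma~\ref{crit} and \S2, Theorem~\ref{lower} amounts to finding $\varphi\in\E_n$ with
\begin{equation}\label{witness}
\varphi(s_1)=\dots=\varphi(s_{N-1})=0\ne\varphi(s_N).
\end{equation}
We follow the classical idea, based on Kronecker's theorem, of prescribing phases by choosing high frequencies. Our hypothesis allows many relations among the periods, so only four consecutive phases can be prescribed freely. We compensate by giving the modes very different damping. Each new complex pair then produces four zeros and barely disturbs the earlier ones.

\subsection{A linearized problem}

Call a subspace $V\subset\R^N$ \emph{admissible} if it projects onto every four consecutive coordinates. For $n=2$ this is taken to mean $V=\R^3$. Put $\chi=n-2r\in\{0,1\}$.

\begin{lemma}\label{linear}
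If $V$ is admissible, there are $v^1,\dots,v^r\in V$ with the following property. For the functions
\begin{equation}\label{F}
F_i(x)=\chi+\sum_{j=1}^r\gamma_je^{\mu_js_i}\,(v^j_i+\beta_js_i+\phi_j),
\qquad x=(\gamma_j,\mu_j,\beta_j,\phi_j)_{j\le r},
\end{equation}
the map $(F_1,\dots,F_{N-1})$ has a regular zero at which $F_N\ne0$.
\end{lemma}

\begin{proof}
We add the terms one at a time. At stage $p$, the map $(F_1,\dots,F_p)$ has a regular zero $x^0$ at which $F_{p+1}$ and $F_{p+2}$ are nonzero. Indices beyond the last are ignored throughout.

For odd $n$, start at $p=0$ with $F_i=1$. For even $n$, start at $p=2$ with one term. Take $v^1$ beginning with $(0,0,1,1)$ and $x^0=(1,0,0,0)$; the derivatives in $\beta_1$ and $\phi_1$ give regularity. It now suffices to pass from $p$ to $p+4\le N-1$ with one additional term.

Shift the indices so that the four new instants are $s_1,\dots,s_4$ and the old ones have indices $i\le0$. Translate time so that $s_1=0$, which only reparametrizes (\ref{F}). Restrict $x$ to a $p$-dimensional affine space through $x^0$ on which $(F_i)_{i\le0}$ has invertible differential at $x^0$. Write $F_i^0=F_i(x^0)$, so that $F_1^0F_2^0\ne0$.

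\emph{Choice of the new vector.} There are $w^1,\dots,w^4\in V$ whose coordinates $1,\dots,4$ form the identity matrix and which satisfy
\begin{equation}\label{w}
(w_l^1,w_l^2)\ne(0,0)\qquad(l=5,6).
\end{equation}
To see this, note that none of the coordinates $1,5,6$ vanishes identically on $\{v\in V:v_3=v_4=0\}$. Choose $\zeta$ in this subspace with all three nonzero. Choose any $w^2,w^3,w^4$ with the required first four coordinates, and put $w^1=(\zeta-\zeta_2w^2)/\zeta_1$.

Define
\[
v(x,\mu)=-\sum_{j=1}^4e^{-\mu s_j}F_j(x)\,w^j\in V .
\]
Then $F_i(x)+e^{\mu s_i}v_i(x,\mu)$ vanishes identically for $1\le i\le4$. For $i\le0$ it tends to $F_i(x)$, in $C^1$ near $x^0$, as $\mu\to+\infty$. These latter functions therefore have a common zero $x(\mu)\to x^0$.

Now freeze $v=v(x(\mu),\mu)$ and set
\[
\widetilde F_i=F_i(x)+\gamma e^{\tilde\mu s_i}(v_i+\beta s_i+\phi).
\]
At the point $x=x(\mu)$, $(\gamma,\tilde\mu,\beta,\phi)=(1,\mu,0,0)$, we have $\widetilde F_i=0$ for all $i\le4$. For $l=5,6$ and large $\mu$, (\ref{w}) and $F_1^0F_2^0\neq0$ give $|v_l|\ge C^{-1}e^{-\mu s_2}$. Since $s_l>s_2$, it follows that $|\widetilde F_l|\to\infty$.

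\emph{Regularity.} The derivatives of $\widetilde F_i$ in $(\phi,\beta,\gamma,\tilde\mu)$ are
\[
e^{\mu s_i}(1,\;s_i,\;v_i,\;s_iv_i).
\]
They tend to zero for $i\le0$. The derivatives in $x$ stay bounded, and their block with $i\le0$ has a bounded inverse. Take the Schur complement of that block in the Jacobian of $(\widetilde F_i)_{i\le4}$, and divide its $i$th row by $e^{\mu s_i}$. The rows become
\[
(1,s_i,0,0)-e^{-\mu s_i}\bigl[(0,0,F_i^0,s_iF_i^0)+o(1)\bigr]\qquad(i=1,\dots,4).
\]
From rows 1 and 2 subtract the fixed combinations of rows 3 and 4 that cancel $(1,s_i,0,0)$. Then multiply row 2 by $e^{\mu s_2}$. The resulting matrix tends to
\[
\begin{bmatrix}
0&0&-F_1^0&0\\
0&0&-F_2^0&-s_2F_2^0\\
1&s_3&0&0\\
1&s_4&0&0
\end{bmatrix},
\]
which is nonsingular. Any sufficiently large $\mu$ thus gives stage $p+4$.
\end{proof}

\subsection{Realization by a plant}

\begin{proof}[Proof of Theorem~\ref{lower}]
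Suppose that no $H$ works. For each integer $\nu\geq1$ there is then a vector of instants $s^\nu$ that satisfies the hypothesis with $H=\nu$ and admits no $\varphi$ as in (\ref{witness}). Normalize $s_1^\nu=0$ and $s_N^\nu=1$. Along a subsequence $s^\nu\to s$, and the bound $\rho$ ensures that $s_1<\dots<s_N$.

Let $\mathbf 1=(1,\dots,1)$, and let $G_\nu$ be the closure of $\{bs^\nu+\theta\mathbf 1:b,\theta\in\R\}$ in the torus $(\R/2\pi\Z)^N$. The Fourier transform of its Haar probability measure is the indicator of
\[
\Lambda_\nu=\{\kappa\in\Z^N:\kappa\cdot\mathbf 1=\kappa\cdot s^\nu=0\}.
\]
Along a further subsequence, these indicators converge pointwise to the indicator of a subgroup $\Lambda$. The measures then converge weakly to the Haar measure of the annihilator of $\Lambda$. Its support contains the image of
\[
V=\{v\in\R^N:\kappa\cdot v=0\text{ for all }\kappa\in\Lambda\}.
\]
Hence every $v\in V$ is a limit, modulo $2\pi$, of vectors $b^\nu s^\nu+\theta^\nu\mathbf 1$.

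The space $V$ is admissible. Otherwise the real span of $\Lambda$ would contain a nonzero vector supported on at most four consecutive coordinates. The equations involved are rational, so $\Lambda$ itself would contain such a vector $\kappa$. Summation by parts in $\kappa\cdot s^\nu=0$ would give one fixed nontrivial relation among at most three consecutive periods, for all large $\nu$. This is excluded.

Take $v^1,\dots,v^r$ from Lemma~\ref{linear}. For $\eta>0$, choose $b_j^\nu,\theta_j^\nu$ with $b_j^\nu s^\nu+\theta_j^\nu\mathbf 1\to\eta v^j$ modulo $2\pi$, and put
\[
\varphi_x(t)=\chi+\frac1\eta\sum_{j=1}^r\gamma_je^{\mu_jt}\sin\bigl(b_j^\nu t+\theta_j^\nu+\eta(\beta_jt+\phi_j)\bigr).
\]
This function belongs to $\E_n$. As $\nu\to\infty$, the value $\varphi_x(s_i^\nu)$ tends to
\[
\chi+\frac1\eta\sum_{j=1}^r\gamma_je^{\mu_js_i}\sin\bigl(\eta(v_i^j+\beta_js_i+\phi_j)\bigr),
\]
and this tends to $F_i(x)$ as $\eta\to0$. Both limits hold in $C^1$ on bounded sets of $x$. Choose $\eta$ small and then $\nu$ large. The regular zero of Lemma~\ref{linear} persists and gives (\ref{witness}) for $s^\nu$, a contradiction.
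\end{proof}

The theorem applies, for instance, to the cyclic repetition of the three periods $1,\sqrt2,\sqrt3$. Memory $2n-2$ fails there for every $n$, although the periods span only a three-dimensional space over the rationals.

\section{Comparison with the periodic case}

\subsection{When memory $n$ serves every plant}

It was observed in \cite{FG} that the restrictions on the model disappear under periodic sampling. Theorem~\ref{rigid} supplies the converse.

\begin{proof}[Proof of Theorem~\ref{rigid}]
Write $s_1<\dots<s_{n+1}$ for $t_{k-n},\dots,t_k$. Suppose that the condition holds, and let $T=T_{k-1}$. By the Cayley--Hamilton theorem, the sequence $\varphi(s_1+jT)$ satisfies a recurrence of order $n$. If its first $n$ terms vanish, all do, and Lemma~\ref{crit} gives the model.

Suppose now that the condition fails. Say that stage $p$ is reached if there is a smooth family $\varphi_x\in\E_p$ such that $x\mapsto(\varphi_x(s_1),\dots,\varphi_x(s_p))$ has a regular zero with $\varphi_x(s_{p+1})\ne0$. By Lemma~\ref{crit}, it suffices to reach stage $n$.

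Stage $p<n$ implies stage $p+1$. Indeed, consider $\varphi_x(t)+\gamma e^{\mu(t-s_{p+1})}$. As $\mu\to+\infty$, its values at $s_1,\dots,s_{p+1}$ converge locally in $C^1$ to a map of $(x,\gamma)$ having a regular zero with $\gamma\ne0$. This zero persists, and the value at $s_{p+2}$ tends to infinity in modulus.

It remains to reach some stage. Let $p\in\{2,\dots,n\}$ be largest such that $s_1,\dots,s_p$ are equally spaced, and normalize these instants to $0,\dots,p-1$.

\emph{Case 1: $s_{p+1}\notin\Z$.} Use the family $\sin(bt+\phi)+S(t)$, where $S$ is a polynomial of degree less than $p-2$ (zero if $p=2$), at $(b,\phi,S)=(\pi,0,0)$. At integer $t$, its parameter derivatives are $t(-1)^t$, $(-1)^t$ and $t^j$ for $0\le j<p-2$. They form a fundamental system of a recurrence of order $p$, so they are independent on $0,\dots,p-1$. Stage $p$ is reached.

\emph{Case 2: $s_{p+1}\in\Z$.} Here $p<n$, because the condition fails, and $s_{p+1}\ge p+1$ by maximality. Put $\ell=s_{p+1}-p+1\ge2$. For $\theta$ near $\pi/\ell$ and small $\eta>0$, let $\psi_\theta(t)$ be the sum of the residues of
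\[
\frac{z^t}{(z^2-2z\cos\theta+1)(z-\eta)^{p-1}}
\]
at $e^{\pm i\theta}$ and $\eta$, with the principal branch of $z^t$. Then $\psi_\theta\in\E_{p+1}$. Integration over a large circle shows that $\psi_\theta$ vanishes at $0,\dots,p-1$ and that $\psi_\theta(p)=1$.

For fixed $t\ge p+1$, the residue at $\eta$ is $O(\eta^3)$. Also $\arg(e^{i\theta}-\eta)=\theta+\eta\sin\theta+O(\eta^2)$. Hence, in $C^1$ with respect to $\theta$,
\[
|e^{i\theta}-\eta|^{p-1}\sin\theta\;\psi_\theta(t)=\sin\bigl(\theta(t-p+1)-(p-1)\eta\sin\theta\bigr)+O(\eta^2).
\]
Thus $\theta\mapsto\psi_\theta(s_{p+1})$ has a simple zero at
\[
\theta=(\pi+\omega\eta)/\ell+O(\eta^2),\qquad \omega=(p-1)\sin(\pi/\ell)>0 .
\]
Put $\tau=(s_{p+2}-p+1)/\ell>1$. For this $\theta$, the value $\psi_\theta(s_{p+2})$ is a positive multiple of $\sin(\pi\tau+\omega\eta(\tau-1))+O(\eta^2)$, which is nonzero for small $\eta>0$.

Finally, take the family $\psi_\theta(t)+\sum_{j=1}^p\xi_j\psi_\theta(t+j)$ at $\xi=0$. Its derivatives in $\xi$ at $t=0,\dots,p-1$ form an antitriangular matrix with unit antidiagonal. Its derivative in $\theta$ vanishes at those instants and is nonzero at $s_{p+1}$. Stage $p+1$ is reached.
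\end{proof}

\subsection{A resonant example}

The hypothesis of Theorem~\ref{lower} cannot be replaced by the sole assumption that the periods are unequal. Let them alternate between $1$ and $2$, and let $n=3$. The values $w_j=\varphi(j)$ satisfy a recurrence $w_{j+3}=e_1w_{j+2}+e_2w_{j+1}+e_3w_j$. Up to translation, the current instant is $6$ and the four past instants are $\{0,1,3,4\}$ or $\{0,2,3,5\}$.

Suppose that $w$ vanishes at the past instants and is not identically zero. The equation for $w_3$ gives $e_1=0$ in the first case and $e_2=0$ in the second. In both cases $w_6=0$. Memory $4=2n-2$ therefore serves all third-order plants.

\section{Conclusions}

The plant-dependent restrictions on the aperiodic model of \cite{FG} can be removed by keeping $n-1$ further samples. One explicit sequence does this for all orders, with impulse inputs or a zeroth-order hold. No smaller memory serves all plants of order $n$ on that sequence, or on any sequence whose periods are rationally independent three at a time in succession.

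Some questions remain. The least memory is not determined here for general resonant sequences, and the proof gives no value for $H$. The two exponents in Theorem~\ref{size} do not match. That theorem concerns almost every sequence, and no bound on the coefficients is claimed for (\ref{seq}), which is a construction in exact arithmetic.

\end{document}
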